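\documentclass{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{On Thompson Sampling under Log-Concavity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

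\begin{document}
\maketitle

\begin{abstract}
Bayesian methods for bandit problems must update a posterior after every observation. For log-concave likelihoods, the known ways of doing so at a cost that does not grow with the horizon assume smoothness and curvature, and their guarantees degrade polynomially with the associated constants. We show that log-concavity alone suffices. For every log-concave prior and likelihood on $\R^d$, and every adaptive choice of actions, we maintain a surrogate posterior using one subgradient and $O(d^2)$ operations per round, $O(d^2\log d)$ memory, and a Markov chain that runs only at rare updates and never reads the data. Its cumulative squared Hellinger error and its number of updates are bounded, up to universal constants, by the mutual information between the parameter and the data, which is the cumulative risk of exact Bayesian inference. We also prove a frequentist bound of order $d\log T$ in which the constants of the model appear only inside the logarithm. As a consequence, the information-theoretic regret bound of exact Thompson sampling for contextual bandits is attainable in one pass for every log-concave model. For linear bandits with any log-concave noise, Thompson sampling with the surrogate has minimax regret up to factors polynomial in the dimension and in logarithms.
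\end{abstract}

\section{Introduction}

Thompson sampling \citep{Thompson} turns a likelihood and a prior into a rule for exploration, and its regret is governed by how much there is to learn about the unknown parameter \citep{RVR,Neu}. Outside of conjugate families, the obstacle to using it is the posterior, whose description grows with every observation. Replacing the posterior by an approximation is delicate, since a small constant error can make the regret linear \citep{Phan}.

\citet{Mazumdar} proposed log-concave likelihoods as a setting in which this obstacle can be overcome. They proved finite-sample posterior concentration rates and used warm-started Langevin algorithms, with the goal of a cost per round that is independent of the horizon.\footnote{Their full-gradient algorithm reads all $n$ past observations of an arm in each round. The analysis of their minibatch variant takes the variance of a batch of size $k$ to be of order $n/k$ (Lemma~5 there), whereas for Gaussian rewards it is of order $n^2/k$. We do not rely on that result.} Their analysis requires the log-likelihood of each observation to be smooth and strongly concave, and both the regret and the running time are polynomial in the condition number. Assumptions of this kind persist in work on Langevin Thompson sampling \citep{Xu,Wang}, online sampling \citep{LMV} and one-pass Bayesian inference \citep{LeeChae}.

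The statistical theory needs none of them. The cumulative risk of exact Bayesian prediction is controlled by the prior mass near the truth \citep{Barron}, so the constants of the model enter only logarithmically. The gap between the two theories is visible already in logistic regression with a parameter of norm $S$. Bayesian averaging has regret $O(d\log(ST))$, at a cost per round polynomial in $T$ \citep{Foster18}. The fast algorithms have regret proportional to $S$ \citep{Jezequel,AKZ}, and the fast algorithms for logistic bandits have regret bounds containing a term of order $e^S$ \citep{Faury,Zhang}. This raises the question of whether smoothness and curvature are the price of cheap updates. We show that, when the data come from the model, they are not.

\paragraph{Contributions}
In Section~\ref{sec:post} we construct a log-concave \emph{surrogate posterior} from one subgradient per observation. The likelihood may be non-smooth, may have no curvature and may vanish on part of the space, and the algorithm is given no constants of the model. We prove that the density of the surrogate at the true parameter grows exponentially in the accumulated squared Hellinger error of its estimates (Theorem~\ref{thm:growth}). This yields our main result, Theorem~\ref{thm:risk}: up to a universal constant, that error obeys the mutual information and prior mass bounds of exact Bayesian inference. The same bounds hold for the number of times a Markov chain has to be run, which is typically $O(d\log T)$ over the entire horizon.

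In Section~\ref{sec:regret} we turn to regret. For contextual bandits with $K$ actions and any log-concave likelihood, combining the surrogate with inverse gap weighting matches the Bayesian regret bound of exact Thompson sampling and also gives a frequentist guarantee. For logistic rewards the regret is $O(\sqrt{KdT\log(ST)})$. As far as we know, no earlier one-pass algorithm has a logarithmic dependence on $S$. We then analyze Thompson sampling from the scaled surrogate when the mean rewards are linear. For every log-concave noise distribution it attains the minimax dependence on $T$ up to logarithms, which ranges from $\sqrt T$ for Gaussian noise to polylogarithmic for uniform noise.

\section{Preliminaries}
\label{sec:prelim}

An unknown parameter $\theta^*$ lies in a convex set $\Theta\subseteq\R^d$. In round $t=1,2,\dots$ an action $A_t\in\A$ is chosen and an observation $X_t$ is drawn from the density $p_{A_t}(\cdot|\theta^*)$. Contexts are treated as part of the action. We write $\F_t$ for the history through round $t$, including the internal randomness of the learner. Every choice made in round $t$ before $X_t$ is seen, by the learner or by the environment, may be any function of $\F_{t-1}$ and of fresh randomness. We set $p_a(\cdot|\theta)=0$ for $\theta\notin\Theta$, and assume that all maps and sets below are measurable.

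\begin{assumption}[Log-concave likelihood]\label{as:lik}
For every $a$ and $x$, the function $\theta\mapsto-\log p_a(x|\theta)\in(-\infty,\infty]$ is convex.
\end{assumption}

\begin{assumption}[Log-concave prior]\label{as:prior}
The prior $\pi$ is a log-concave density on $\R^d$ that vanishes outside $\Theta$, and $\pi(\theta^*)>0$.
\end{assumption}

These two assumptions are in force throughout. Following \citet{Mazumdar}, we measure the quality of the prior by $B=\sup_\theta\pi(\theta)/\pi(\theta^*)$.

The learner accesses $f_t=-\log p_{A_t}(X_t|\cdot)$ through the usual oracle for a convex function. A query at $z$ returns a vector $g$ together with its type. Either $f_t(z)<\infty$ and $g$ is a \emph{subgradient} of $f_t$ at $z$, or $g\ne0$ is a \emph{separator}, meaning that $\ip{g}{\theta-z}\le0$ whenever $f_t(\theta)<\infty$. One of the two always exists.

\begin{example}
Assumption~\ref{as:lik} covers logistic, probit and Poisson regression, linear regression with any log-concave noise, and mixtures with unknown weights. Curvature can say little about these models. If $X$ is uniform on $[\theta-1,\theta+1]$, the log-likelihood is constant wherever it is finite, and yet $n$ observations determine $\theta$ to within $O(1/n)$.
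\end{example}

We measure estimation error by the squared Hellinger distance
\[
h_a^2(\theta,\theta')=1-\int\sqrt{p_a(x|\theta)\,p_a(x|\theta')}\,dx\in[0,1].
\]
The integral is called the affinity. For probability distributions, $h$ is a metric and $h^2\le\TV\le\sqrt{2h^2}$. We write $\|v\|_V=(v^\top Vv)^{1/2}$, and $C$ denotes a universal constant that may change from line to line. The horizon satisfies $T\ge4$.

\section{A One-Pass Surrogate Posterior}
\label{sec:post}

We first describe the surrogate and its cost, and then state its concentration properties.

\subsection{The Algorithm}

The construction is a statistical version of the center of gravity method \citep{Levin,Grunbaum,BV}. It shares with probabilistic bisection \citep{Horstein,FHW} the idea of querying a central point until a sequential test stops and then reweighting a density. Multiplicative updates of log-concave densities were used for contextual search by \citet{PPS}, and we bound the memory by passing to an enclosing ellipsoid, as the ellipsoid method does. The new ingredients are a stopping rule measured in the covariance of the current density, which has a universal threshold, and a linear tilt, which makes the potential pay for the estimation error as well as for the number of cuts.

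Let $\mu$ be a log-concave density with mean $\bar\theta$ and covariance $\Sigma$. A \emph{summary} of $\mu$ is a pair $(c,V)$ with
\[
\|c-\bar\theta\|_{\Sigma^{-1}}\le\tfrac1{20},\qquad \Sigma\preceq V\preceq2\Sigma .
\]
Its \emph{envelope} is the probability density $\rho_{c,V}(\theta)\propto\exp(-\|\theta-c\|_{V^{-1}})$, which has mean $c$ and covariance $(d+1)V$.

The algorithm keeps a density $\mu$, a summary, and $J$ \emph{anchors} $z_1,\dots,z_J$, which may be any points with $\|z_j-c\|_{V^{-1}}\le1/40$. The basic case is $J=1$ and $z_1=c$; several anchors are needed only in Section~\ref{sec:ts}. The subgradients obtained at $z_j$ are summed in a vector $G_j$, and these sums define the affine function
\begin{equation}\label{eq:W}
W(\theta)=\frac1{J\tau}\sum_{j=1}^J\ip{G_j}{z_j-\theta}.
\end{equation}
The density changes only when one of the sums becomes large. The constants are
\[
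\lambda=10^{-3},\qquad \tau=2000(1+\log J),\qquad M=\lceil9000\,d\log(2d)\rceil .
\]

\begin{algorithm}[t]
\caption{Surrogate posterior}
\label{alg:post}
\begin{algorithmic}[1]
\REQUIRE Prior $\pi$, a summary $(c_0,V_0)$ of $\pi$, number of anchors $J$.
\STATE Set $\mu\leftarrow\pi$ and $(c,V)\leftarrow(c_0,V_0)$. Choose anchors and set all $G_j\leftarrow0$.
\FOR{$t=1,2,\dots$}
\STATE Receive an action $A_t$ and an index $j$. Set $\widehat\theta_t=z_j$.
\STATE Observe $X_t$ and query $f_t$ at $z_j$ to obtain $g$.
\IF{$g$ is a subgradient and $\|G_j+g\|_V\le\tau$}
\STATE $G_j\leftarrow G_j+g$.
\ELSE
\STATE Let $v=G_j+g$ if $g$ is a subgradient, and $v=g$ otherwise. Let $U(\theta)=\ip{v}{\theta-z_j}/\|v\|_V$.
\STATE \emph{Update:} replace $\mu$ by the density proportional to $\mu\,e^{\lambda W-U_+}$, and compute a summary $(c,V)$ of it.
\STATE \emph{Reset:} after every $M$-th update, set $\mu\leftarrow\rho_{c,V}$ and then $V\leftarrow(d+1)V$.
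\STATE Choose new anchors and set all $G_j\leftarrow0$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:post}, where $U_+=\max\{U,0\}$. Since $\lambda W-U_+$ is concave, $\mu$ remains log-concave. We define the surrogate posterior as $q_t\propto\mu e^{\lambda W}$, with $\mu$ and $W$ taken at the end of round $t$. We write $N_t$ for the number of updates through round $t$, and
\[
h_t^2=h^2_{A_t}(\widehat\theta_t,\theta^*),\qquad H_t=\sum_{s\le t}h_s^2,\qquad \bar J=J(1+\log J).
\]

\begin{proposition}[Cost]\label{prop:cost}
Let $J\le2d$. Algorithm~\ref{alg:post} queries each $f_t$ once and stores $O(d^2\log(2d))$ real numbers. A round without an update takes $O(d^2)$ arithmetic operations. At an update, a summary can be computed with probability $1-\delta$ using $\mathrm{poly}(d,\log(1/\delta))$ operations and evaluations of $\pi$, without access to past observations.
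\end{proposition}

The proof is in Appendix~\ref{app:mcmc}. We state our theorems for executions in which all summaries are valid. With $\delta=T^{-2}$, the randomized implementation agrees with such an execution through round $T$ with probability at least $1-1/T$. This changes each expectation below by at most one.

\subsection{Posterior Concentration Results}

For the exact posterior, the ratio of the prior density to the posterior density at the truth is a nonnegative supermartingale, a fact used to build confidence sequences by \citet{WSR} and developed further by \citet{Grunwald}. The surrogate satisfies the resulting inequality, with a margin that grows with its own errors.

\begin{theorem}[Growth at the truth]\label{thm:growth}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:growth}
\log\frac{q_t(\theta^*)}{\pi(\theta^*)}\ \ge\ \frac{N_t}{300}+\frac{H_t}{10^6\bar J}-\log\frac e\delta .
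\end{equation}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:conc}. The cut $e^{-U_+}$ passes near the mean of $\mu$, so it removes a constant fraction of the mass. By convexity, $\ip{G_j}{z_j-\theta^*}$ is at least the log-likelihood ratio of $\theta^*$ to $z_j$. That ratio is rarely very negative, and it grows with the Hellinger error. Hence the cut barely penalizes $\theta^*$, while the tilt rewards it. No bound on the size or the variance of the subgradients is used.

A probability density cannot be large everywhere, so Theorem~\ref{thm:growth} bounds $N_t$ and $H_t$. To state the frequentist form, let
\[
\Nb_T=\Big\{\theta\in\Theta:\ \sup_{a\in\A}h_a^2(\theta,\theta^*)\le\frac1{2T^3}\Big\},\qquad \Gamma_T=\log\frac{T}{\pi(\Nb_T)} .
\]

\begin{theorem}[Risk of the surrogate]\label{thm:risk}
Under Assumptions~\ref{as:lik} and~\ref{as:prior}, the following hold for every adaptive choice of actions and anchors.
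\begin{enumerate}
\item[(a)] If $\theta^*$ is drawn from any distribution $\nu$, then
\[
\E\big[N_T+H_T/\bar J\big]\le C\big(1+\KL(\nu\|\pi)+I(\theta^*;\F_T)\big).
\]
\item[(b)] For fixed $\theta^*$, we have $N_T+H_T/\bar J\le C\,\Gamma_T$ with probability at least $1-4/T$, and hence also in expectation.
\item[(c)] If $h_a^2(\theta,\theta^*)\le\Lambda\|\theta-\theta^*\|$ for all $a\in\A$ and $\theta\in\Theta$, and $\pi(\|\theta-\theta^*\|\le S)\ge1/2$, then
\[
\Gamma_T\le\log(2BT)+d\log(1+2\Lambda ST^3).
\]
\end{enumerate}
\end{theorem}

When $\nu=\pi$, the mutual information $I(\theta^*;\F_T)$ equals the cumulative Kullback--Leibler risk of the exact posterior predictive distribution, by the chain rule. Thus part~(a) gives the Hellinger error of a one-pass algorithm the same bound, up to universal constants. The bound improves when the prior is informative and correct, and a poor prior costs only $\log B$ in part~(c).

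\begin{remark}
The order $d\log T$ cannot be improved by any algorithm. Let $\theta^*\sim N(0,I_d)$ and $X_t\sim N(\theta^*,I_d)$. The posterior before round $t$ is Gaussian with covariance $I_d/t$, and $h^2(\theta,\theta')=1-e^{-\|\theta-\theta'\|^2/8}$. So every estimator has $\E h_t^2\ge1-(1+\frac1{4t})^{-d/2}$, and the sum over $t\le T$ is $\Omega(d\log(T/d))$.
\end{remark}

\begin{remark}\label{rem:source}
If each log-likelihood is $m$-strongly concave, comparing densities at the midpoint gives $h^2(\theta,\theta^*)\ge1-e^{-m\|\theta-\theta^*\|^2/8}$. If it is also $L$-smooth, Pinsker's inequality gives (c) with $\Lambda=\sqrt L$. In the setting of \citet{Mazumdar}, the average of $\min\{1,m\|\widehat\theta_t-\theta^*\|^2\}$ over $n$ observations is therefore $O\big((\log B+d\log(n(1+\sqrt LS)))/n\big)$. A logarithm replaces the squared condition number in their concentration rate.
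\end{remark}

The surrogate also reports its own uncertainty. Let $(c_t,V_t)$ be the summary held at the end of round $t$, and let $\I_t=\frac12\log(\det V_0/\det V_t)$, a quantity that the learner observes.

\begin{theorem}[Coverage]\label{thm:cover}
With probability at least $1-\delta$, for all $t\ge0$,
\[
\|\theta^*-c_t\|_{V_t^{-1}}\le21\,d\log(2d)+\log(eB/\delta)+\I_t .
\]
Moreover, $\max_{t\le T}\I_t\le C(\Gamma_T+d\log(2d))$ with probability at least $1-4/T$.
\end{theorem}

\section{Regret with the Surrogate Posterior}
\label{sec:regret}

In round $t$ the environment now offers a set $\A_t\subseteq\A$, from which the learner chooses $A_t$. Action $a$ has mean reward $\bar r_a(\theta)$ under the parameter $\theta$. The gap in round $t$ and the regret are
\[
\Delta_t=\max_{a\in\A_t}\bar r_a(\theta^*)-\bar r_{A_t}(\theta^*),\qquad R(T)=\E\sum_{t\le T}\Delta_t .
\]

\subsection{Matching the Regret Bound of Exact Thompson Sampling}

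Suppose that $|\A_t|=K$ and that the reward is a known function of $(A_t,X_t)$ with values in $[0,1]$. The mean reward may depend on $\theta$ in any way, and it is zero for $\theta\notin\Theta$ by our convention. The analysis of \citet{Neu} bounds the Bayesian regret of exact Thompson sampling in contextual bandits by $O(\sqrt{KT\,I(\theta^*;\F_T)})$.

To attain this bound we use the inverse gap weighting rule of \citet{AbeLong} and \citet{FR}. We run Algorithm~\ref{alg:post} with $J=1$. Let $b_t$ maximize $\bar r_a(\widehat\theta_t)$ over $\A_t$. We play each $a\ne b_t$ with probability
\begin{equation}\label{eq:igw}
\frac1{K+\gamma\big(\bar r_{b_t}(\widehat\theta_t)-\bar r_a(\widehat\theta_t)\big)},
\end{equation}
and play $b_t$ otherwise. This adds $K$ evaluations of the mean reward to each round.

\begin{theorem}[Contextual bandits]\label{thm:igw}
Let $\gamma=\sqrt{KT/D}$. If $\theta^*$ is fixed and $D\ge\Gamma_T$, then $R(T)\le C\sqrt{KTD}$. If $\theta^*\sim\nu$ and $D\ge1+\KL(\nu\|\pi)+I(\theta^*;\F_T)$, the same bound holds for the Bayesian regret.
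\end{theorem}

For logistic rewards with $\|a\|\le1$ and $\|\theta^*\|\le S$, where $S\ge1$, take the uniform prior on the ball of radius $S$. Theorem~\ref{thm:risk}(c) applies with $B=1$ and $\Lambda=1/4$, so the regret is $O(\sqrt{KdT\log(ST)})$. The expected total running time is $O(T(d^2+Kd))+\mathrm{poly}(d,\log(ST))$.

We remark that cumulative squared Hellinger error is exactly the input required by the reduction of \citet{FKQR} from decision making to estimation. Theorem~\ref{thm:risk} therefore supplies a one-pass estimator for that reduction in every log-concave model.

\subsection{Thompson Sampling Regret with Linear Rewards}
\label{sec:ts}

Theorem~\ref{thm:igw} uses only the center of the surrogate, and its bound is of order $\sqrt T$ however informative the observations are. Thompson sampling also uses the spread, and this lets it adapt to the model. As in \citet{Mazumdar}, we take the mean rewards to be linear. We describe the information in an observation by a Hellinger modulus of continuity \citep{DonohoLiu}.

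\begin{assumption}[Linear rewards]\label{as:lin}
The sets $\A_t\subseteq\A\subseteq\R^d$ are compact, $\bar r_a(\theta^*)=\ip a{\theta^*}$, and all gaps are at most one. The function $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and
\[
\min\{1,|\ip a{\theta-\theta^*}|\}\le\omega\big(h_a^2(\theta,\theta^*)\big)\qquad\text{for all }a\in\A,\ \theta\in\R^d .
\]
\end{assumption}

Algorithm~\ref{alg:ts} samples from a distribution with the mean and the scaled covariance of the current summary. It needs an upper bound $\bar B\ge B$, which can be taken to be one for a uniform prior. It does not need $\omega$.

\begin{algorithm}[t]
\caption{Thompson sampling with the surrogate posterior}
\label{alg:ts}
\begin{algorithmic}[1]
\REQUIRE Prior $\pi$ and its summary, horizon $T$, bound $\bar B$.
\STATE Start Algorithm~\ref{alg:post} with the $J=2d$ anchors $c\pm V^{1/2}e_i/40$.
\FOR{$t=1,\dots,T$}
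\STATE Set $\beta_t=\max\{1,\ 21d\log(2d)+\log(e\bar BT)+\I_{t-1}\}$.
\STATE Sample $\theta_t=c+2\beta_tV^{1/2}\eta_t$, with $\eta_t$ uniform on the sphere of radius $\sqrt d$.
\STATE Play $A_t\in\argmax_{a\in\A_t}\ip a{\theta_t}$.
\STATE Let $i$ maximize $|\ip{A_t}{V^{1/2}e_i}|$. Run one round of Algorithm~\ref{alg:post} at the anchor $c\pm V^{1/2}e_i/40$, with a uniformly random sign.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of Thompson sampling]\label{thm:ts}
Suppose that Assumptions~\ref{as:lik}--\ref{as:lin} hold, and let $D=\Gamma_T+d\log(2d)+\log\bar B$. Then Algorithm~\ref{alg:ts} satisfies
\[
R(T)\le C\,dD\,T\,\omega\Big(\frac{dD\log(2d)}T\Big)+5 .
\]
For every $\Delta\in(0,1]$, the expected number of rounds with $\Delta_t\ge\Delta$ is at most
\[
\frac{C\,dD\log(2d)}{\omega^{-1}\big(\Delta/(CdD)\big)}+5,\qquad\text{where }\omega^{-1}(y)=\inf\{x:\omega(x)\ge y\}.
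\]
\end{theorem}

The multi-armed model of \citet{Mazumdar} is the case in which $\theta$ stacks the parameters of the arms. By Remark~\ref{rem:source}, strong concavity allows $\omega(x)=4\max_a\|a\|\sqrt{x/m}+2x$. The second bound then gives polylogarithmic regret, with $L$ and $\bar B$ appearing only inside logarithms. Its powers of $d$ and $\log T$ are higher than theirs, so the gain lies in models that are badly conditioned or irregular. The next result shows that the dependence on $T$ is right, up to logarithms, for every log-concave noise.

\begin{corollary}[Arbitrary log-concave noise]\label{cor:noise}
Let $X_t=\ip{A_t}{\theta^*}+\varepsilon_t$, where the noise has a known log-concave density $\varphi$ with mean zero and variance $\sigma^2$, $\|a\|\le1$ and $\|\theta^*\|\le1/2$. Define
\[
b(u)=-\log\int\sqrt{\varphi(x)\varphi(x-u)}\,dx,\qquad b^{-1}(x)=\sup\{u\ge0:b(u)\le x\}.
\]
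With the uniform prior on the unit ball and $\bar B=1$, Algorithm~\ref{alg:ts} satisfies
\[
R(T)\le Cd^4\log^3\big(dT(1+1/\sigma)\big)\,\big(1+T\,b^{-1}(1/T)\big).
\]
Conversely, every algorithm has $R(T)\ge\frac T{30}\min\{1,b^{-1}(1/T)\}$ on some instance of this form.
\end{corollary}

For Gaussian noise $Tb^{-1}(1/T)=\sigma\sqrt{8T}$. For uniform or centered exponential noise it is $O(\sigma)$, and the regret is polylogarithmic with no assumption on the gaps. The proofs for this section are in Appendix~\ref{app:regret}.

\section{Conclusions}

We have shown that every log-concave model can be learned in one pass, with memory independent of the horizon and with the cumulative Hellinger risk bound of exact Bayesian inference. Smoothness and strong concavity are not needed for this, nor for the regret bounds that follow from it. Markov chain Monte Carlo is still used, but only at rare updates and on a density with a short description.

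Several limitations remain. The surrogate need not be close to the exact posterior in total variation. The data must come from the model, and the error is measured in Hellinger distance, so our results do not replace those for adversarial log-loss. The universal constants are large, and we have not tested the method numerically. Finally, the dependence on $d$ in Theorem~\ref{thm:ts} is not optimal, and we do not know whether sampling from the unscaled surrogate attains the bound of Theorem~\ref{thm:igw}.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AbeLong} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.

\bibitem[Abeille and Lazaric(2017)]{AL} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.

\bibitem[Agarwal et~al.(2022)]{AKZ} N.~Agarwal, S.~Kale, and J.~Zimmert. Efficient methods for online multiclass logistic regression. \emph{ALT}, 2022.

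\bibitem[Agrawal and Goyal(2013)]{AG} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Barron(1998)]{Barron} A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 1998.

\bibitem[Bertsimas and Vempala(2004)]{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Donoho and Liu(1991)]{DonohoLiu} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.

\bibitem[Faury et~al.(2022)]{Faury} L.~Faury, M.~Abeille, K.-S. Jun, and C.~Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.

\bibitem[Foster and Rakhlin(2020)]{FR} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

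\bibitem[Foster et~al.(2018)]{Foster18} D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. \emph{COLT}, 2018.

\bibitem[Foster et~al.(2021)]{FKQR} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Frazier et~al.(2019)]{FHW} P.~I. Frazier, S.~G. Henderson, and R.~Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Gr\"unbaum(1960)]{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

\bibitem[Gr\"unwald(2023)]{Grunwald} P.~Gr\"unwald. The e-posterior. \emph{Philosophical Transactions of the Royal Society A}, 381, 2023.

\bibitem[Horstein(1963)]{Horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9, 1963.

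\bibitem[J\'ez\'equel et~al.(2020)]{Jezequel} R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Efficient improper learning for online logistic regression. \emph{COLT}, 2020.

\bibitem[Lee et~al.(2019)]{LMV} H.~Lee, O.~Mangoubi, and N.~K. Vishnoi. Online sampling from log-concave distributions. \emph{NeurIPS}, 2019.

\bibitem[Lee et~al.(2026)]{LeeChae} J.~Lee, J.~Choi, D.~Kim, and M.~Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

\bibitem[Levin(1965)]{Levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.

\bibitem[Lov\'asz and Vempala(2006)]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}, 2006.

\bibitem[Lov\'asz and Vempala(2007)]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

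\bibitem[Mazumdar et~al.(2020)]{Mazumdar} E.~Mazumdar, A.~Pacchiano, Y.-A. Ma, P.~L. Bartlett, and M.~I. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.

\bibitem[Neu et~al.(2022)]{Neu} G.~Neu, J.~Olkhovskaya, M.~Papini, and L.~Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. \emph{NeurIPS}, 2022.

\bibitem[Paes~Leme et~al.(2022)]{PPS} R.~Paes~Leme, C.~Podimata, and J.~Schneider. Corruption-robust contextual search through density updates. \emph{COLT}, 2022.

\bibitem[Phan et~al.(2019)]{Phan} M.~Phan, Y.~Abbasi-Yadkori, and J.~Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

\bibitem[Russo and Van~Roy(2016)]{RVR} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Thompson(1933)]{Thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

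\bibitem[Wang et~al.(2025)]{Wang} W.~Wang, H.~Zheng, G.~Lin, W.~Deng, and P.~Xu. Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023, 2025.

\bibitem[Waudby-Smith and Ramdas(2020)]{WSR} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. \emph{NeurIPS}, 2020.

\bibitem[Xu et~al.(2022)]{Xu} P.~Xu, H.~Zheng, E.~Mazumdar, K.~Azizzadenesheli, and A.~Anandkumar. Langevin Monte Carlo for contextual bandits. \emph{ICML}, 2022.

\bibitem[Zhang et~al.(2025)]{Zhang} Y.-J. Zhang, S.-A. Xu, P.~Zhao, and M.~Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. \emph{NeurIPS}, 2025.

\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\mu$, $\bar\theta$, $\Sigma$ & density held by Algorithm~\ref{alg:post}, its mean and its covariance\\
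$(c,V)$, $\rho_{c,V}$ & summary of $\mu$ and its envelope\\
$z_j$, $G_j$ & anchors and their sums of subgradients\\
$W$, $U$ & affine functions defining the tilt and the cut\\
$q_t$ & surrogate posterior after round $t$\\
$N_t$, $H_t$ & number of updates and cumulative squared Hellinger error\\
$\Nb_T$, $\Gamma_T$ & Hellinger neighborhood of $\theta^*$, and $\log(T/\pi(\Nb_T))$\\
$\I_t$ & $\frac12\log(\det V_0/\det V_t)$\\
\bottomrule
\end{tabular}
\end{center}
\emph{Epoch $k$} consists of the rounds after the $(k-1)$-th update, up to and including the round of the $k$-th update.

\section{Posterior Concentration Proofs}
\label{app:conc}

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and Ville's inequality that a nonnegative supermartingale started at one exceeds $e^x$ with probability at most $e^{-x}$. We also use the following standard estimates.

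\begin{fact}[{\citealp[Section~5]{LV07}}]\label{fact:lc}
If $Y$ is a real log-concave random variable with mean zero and variance one, then its density is at most one, $\P(Y\ge0)\ge1/e$, and $\P(|Y|>s)\le e^{1-s}$ for all $s\ge0$. A log-concave density on $\R^d$ with mean zero and identity covariance is at most $2^{8d}d^{d/2}$ everywhere, and at least $2^{-8d}$ on the ball of radius $1/9$ about the origin.
\end{fact}

We begin with two geometric lemmas. The first shows that each update removes a constant fraction of the mass, and the second bounds the cost of a reset.

\begin{lemma}\label{lem:cut}
At all times, $\E_\mu e^{s|W|}\le e^{3s}$ for $s\in[0,1/2]$. At an update, $\E_\mu e^{\lambda W-U_+}\le e^{-0.007}$.
\end{lemma}

\begin{proof}
Since $\Sigma^{-1}\preceq2V^{-1}$, every anchor satisfies $\|z_j-\bar\theta\|_{\Sigma^{-1}}\le\frac1{20}+\frac{\sqrt2}{40}\le\frac1{10}$. Also $\|G_j\|_\Sigma\le\|G_j\|_V\le\tau$. Under $\mu$, the function $W$ in \eqref{eq:W} therefore has standard deviation at most one and mean at most $1/10$ in absolute value. By Fact~\ref{fact:lc}, $|W|$ is stochastically dominated by $1.1$ plus a standard exponential variable. Hence $\E_\mu e^{s|W|}\le e^{1.1s}/(1-s)\le e^{3s}$.

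Similarly, $U=\varsigma(Y+y_0)$, where $Y$ is log-concave with mean zero and variance one, $\varsigma=\|v\|_\Sigma/\|v\|_V\in[1/\sqrt2,1]$, and $|y_0|\le1/10$. By Fact~\ref{fact:lc}, the event $Y\ge1/5$ has probability at least $1/e-1/5\ge0.167$. On this event $U\ge0.1/\sqrt2$, so $1-e^{-U_+}\ge0.068$. Thus $\E_\mu e^{-U_+}\le0.989$, and
\[
\E_\mu e^{\lambda W-U_+}\le\E_\mu e^{-U_+}+\E_\mu\big(e^{\lambda|W|}-1\big)\le0.989+e^{0.003}-1\le e^{-0.007}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:env}
If $(c,V)$ is a summary of a log-concave density $\mu$, then for all $\theta$,
\[
\mu(\theta)\le(2d)^{18d}\rho_{c,V}(\theta)\le(2d)^{18d}(\det V)^{-1/2}\exp\big(-\|\theta-c\|_{V^{-1}}\big).
\]
\end{lemma}

\begin{proof}
The normalizing constant of $\rho_{c,V}$ is $Z_d\sqrt{\det V}$, where $Z_d=\int e^{-\|x\|}dx$. Comparing with the $\ell_1$ norm gives $2^d\le Z_d\le(2\sqrt d)^d$, which proves the second inequality.

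For the first, we may assume by affine invariance that $\bar\theta=0$ and $\Sigma=I$. Write $\theta=\|\theta\|u$ with $\|u\|=1$. By log-concavity,
\[
\mu\Big(\frac{x+\theta}2\Big)\ge\sqrt{\mu(x)\mu(\theta)}\ge\mu(x)\sqrt{\mu(\theta)/\sup\mu}.
\]
Integrating over $\{x:\ip ux\ge0\}$ and applying Fact~\ref{fact:lc} to both sides gives $2^de^{1-\|\theta\|/2}\ge e^{-1}\sqrt{\mu(\theta)/\sup\mu}$. Hence
\[
\mu(\theta)\le2^{10d}d^{d/2}e^{4-\|\theta\|}.
\]
On the other hand, $\|\theta-c\|_{V^{-1}}\le\|\theta\|+1/20$ and $\det V\le2^d$. Therefore $\mu/\rho_{c,V}\le2^{11.5d}d^de^{4.05}\le(2d)^{18d}$.
\end{proof}

The next lemma is the only step in the proof of Theorem~\ref{thm:growth} that involves the observations.

\begin{lemma}\label{lem:mart}
There are random variables $\Xi_1,\Xi_2,\dots\ge0$ and $\xi\ge0$, with $\P(\xi>x)\le e^{-x}$, such that almost surely:
\begin{enumerate}
\item[(i)] If $G$ is the sum of the subgradients obtained at $z_j$ from the start of epoch $k$ through any one of its rounds, then $\ip G{z_j-\theta^*}\ge2\sum_sh_s^2-2\Xi_k$, where $s$ ranges over the rounds contributing to $G$.
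\item[(ii)] For all $n$, $\sum_{k\le n}\Xi_k\le(1+\log J)(1.39n+2\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_s=\big(p_{A_s}(X_s|\widehat\theta_s)/p_{A_s}(X_s|\theta^*)\big)^{1/2}$. Given everything that precedes $X_s$, its expectation is $1-h_s^2\le e^{-h_s^2}$. The epoch and the anchor of round $s$ are also determined before $X_s$ is drawn. Hence, for each $k$ and $j$, the running product of $\ell_se^{h_s^2}$ over the rounds of epoch $k$ that use anchor $j$ is a nonnegative supermartingale started at one. Let $\Xi_k$ be the supremum of the logarithms of these $J$ processes, and let $\Xi_k=0$ if epoch $k$ never starts.

If $g$ is a subgradient of $f_s$ at $z_j$, then
\[
\ip g{z_j-\theta^*}\ge f_s(z_j)-f_s(\theta^*)=-2\log\ell_s .
\]
A separator ends the epoch, so the rounds contributing to $G$ form an initial segment of those in the product. Summing over them gives (i).

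Let $\zeta_k=(\Xi_k-\log J)_+$. By Ville's inequality and a union bound over $j$, conditionally on the history before epoch $k$ we have $\P(\zeta_k>x)\le e^{-x}$, and so $\E e^{\zeta_k/2}\le2$. Thus $\prod_{k\le n}(e^{\zeta_k/2}/2)$ is a nonnegative supermartingale in $n\ge0$. Let $\xi$ be the supremum of its logarithm. Then $\P(\xi>x)\le e^{-x}$ and $\sum_{k\le n}\Xi_k\le n\log J+2n\log2+2\xi$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Fix $t$ and let $n=N_t$. Let $H^{(k)}$ be the sum of $h_s^2$ over the rounds $s\le t$ of epoch $k$ in which no update occurs. Since $h_s^2\le1$, we have $\sum_{k\le n+1}H^{(k)}\ge H_t-n$.

By Lemma~\ref{lem:mart}(i), the function $W$ used in the $k$-th update satisfies
\[
W(\theta^*)\ge\frac{2H^{(k)}}{J\tau}-\frac{2\Xi_k}\tau .
\]
The same holds, with $k=n+1$, for the function $W$ that defines $q_t$. The cut in the $k$-th update satisfies $U_+(\theta^*)\le2\Xi_k/\tau$. For a subgradient this follows from Lemma~\ref{lem:mart}(i) and $\|v\|_V>\tau$. For a separator, $U(\theta^*)\le0$ because each observation has positive density under $\theta^*$ almost surely.

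By Lemma~\ref{lem:cut}, normalization adds at least $0.007$ to the log-density at each update, and subtracts at most $0.003$ in the definition of $q_t$. By Lemma~\ref{lem:env}, the resets together subtract at most $\lfloor n/M\rfloor\cdot18d\log(2d)\le0.002n$. Therefore
\[
\log\frac{q_t(\theta^*)}{\pi(\theta^*)}\ge0.005n-0.003+\frac{2\lambda}{J\tau}(H_t-n)-\frac{2(1+\lambda)}\tau\sum_{k\le n+1}\Xi_k .
\]
Here $2\lambda/(J\tau)=10^{-6}/\bar J$. By Lemma~\ref{lem:mart}(ii), the last term is at most $0.0014(n+1)+0.003\xi$ in absolute value. The right side is thus at least $n/300+H_t/(10^6\bar J)-1-\xi$, simultaneously for all $t$. Finally, $\xi\le\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

For the frequentist statements we transfer \eqref{eq:growth} from $\theta^*$ to a set of parameters that cannot be distinguished from it.

\begin{lemma}\label{lem:transfer}
Suppose that $\pi(\Nb_T)>0$. With probability at least $1-4/T$, there is a set $\Nb'\subseteq\Nb_T$ with $\pi(\Nb')\ge\pi(\Nb_T)/2$ such that, for all $\theta\in\Nb'$ and $t\le T$,
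\[
q_t(\theta)\ge\frac{\pi(\theta)}{eT}\exp\Big(\frac{N_t}{300}+\frac{(H_t/2-1)_+}{10^6\bar J}\Big).
\]
\end{lemma}

\begin{proof}
For $\theta\in\Nb_T$ with $\pi(\theta)>0$, let $\P_\theta$ be the law of the first $T$ rounds when the observations are drawn under $\theta$ and all rules for making choices are unchanged. By induction on the rounds, the affinity of $\P_\theta$ and $\P_{\theta^*}$ is at least $(1-\frac1{2T^3})^T\ge1-\frac1{2T^2}$. Hence $\TV(\P_\theta,\P_{\theta^*})\le1/T$.

Let $E_\theta$ be the event that \eqref{eq:growth} holds for all $t\le T$ with $\delta=1/T$, with $\theta$ in place of $\theta^*$, and with $H_t(\theta)=\sum_{s\le t}h^2_{A_s}(\widehat\theta_s,\theta)$ in place of $H_t$. Theorem~\ref{thm:growth} gives $\P_\theta(E_\theta^c)\le1/T$, so $\P_{\theta^*}(E_\theta^c)\le2/T$. Let $\Nb'$ be the set of $\theta$ for which $E_\theta$ occurs. By Fubini's theorem and Markov's inequality, $\pi(\Nb')\ge\pi(\Nb_T)/2$ with probability at least $1-4/T$.

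It remains to compare $H_t(\theta)$ with $H_t$. We have $h_a^2(z,\theta^*)\le2h_a^2(z,\theta)+T^{-3}$, by the triangle inequality if $z\in\Theta$ and trivially otherwise. Thus $H_t(\theta)\ge(H_t/2-1)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
(a) We may assume that the right side is finite. Let $\nu_T$ be the conditional density of $\theta^*$ given $\F_T$. Since $q_T$ is an $\F_T$-measurable probability density, Jensen's inequality gives $\E\log(q_T(\theta^*)/\nu_T(\theta^*))\le0$. Hence
\[
\E\log\frac{q_T(\theta^*)}{\pi(\theta^*)}\le\E\log\frac{\nu_T(\theta^*)}{\pi(\theta^*)}=\KL(\nu\|\pi)+I(\theta^*;\F_T).
\]
By the proof of Theorem~\ref{thm:growth} and $\E\xi\le1$, the left side is at least $\E[N_T/300+H_T/(10^6\bar J)]-2$.

(b) Integrating the inequality of Lemma~\ref{lem:transfer} over $\Nb'$ and using $q_T(\Nb')\le1$ gives
\[
\frac{N_T}{300}+\frac{H_T/2-1}{10^6\bar J}\le\Gamma_T+\log(2e).
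\]
Since $\Gamma_T\ge\log4$, this proves the first claim. The bound in expectation follows because $N_T,H_T\le T$.

(c) Let $s=1/(1+2\Lambda ST^3)$. The map $\theta\mapsto\theta^*+s(\theta-\theta^*)$ sends $\Theta\cap\{\|\theta-\theta^*\|\le S\}$ into $\Nb_T$ and has Jacobian $s^d$. By log-concavity, the prior density at the image of $\theta$ is at least $\min\{\pi(\theta),\pi(\theta^*)\}\ge\pi(\theta)/B$. Hence $\pi(\Nb_T)\ge s^d/(2B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The density $\mu$ summarized by $(c_t,V_t)$ equals $q_s$, where $s$ is the time of the last update, or zero if there is none. On the event of Theorem~\ref{thm:growth} we therefore have $\mu(\theta^*)\ge\delta\sup\pi/(eB)$. The Gaussian maximizes entropy for a given covariance, so $\sup\pi\ge18^{-d/2}(\det V_0)^{-1/2}$. Combining these bounds with Lemma~\ref{lem:env} and $\frac d2\log18\le3d\log(2d)$ gives the first claim.

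For the second, we work on the event of Lemma~\ref{lem:transfer}, on which $\mu\ge\pi/(eT)$ throughout $\Nb'$. Let
\[
E=\{\theta:\|\theta-\bar\theta\|_{\Sigma^{-1}}\le y\},\qquad y=2\big(\Gamma_T+d\log5+2+\log4\big).
\]
A union bound over a $\frac12$-net of the unit sphere of size $5^d$, together with Fact~\ref{fact:lc}, gives $\mu(E^c)\le5^de^{1-y/2}$. So $\pi(\Nb'\setminus E)\le eT\mu(E^c)\le\pi(\Nb_T)/4$, and hence $\pi(E)\ge\pi(\Nb_T)/4$.

The volume of $E$ is at most $(2y)^d\sqrt{\det V_t}$, and $\sup\pi\le(2d)^{18d}(\det V_0)^{-1/2}$ by Lemma~\ref{lem:env}. Thus
\[
\I_t\le\Gamma_T+\log4+18d\log(2d)+d\log(2y).
\]
The claim follows from $d\log(2y)\le d\log(2d)+y$.
\end{proof}

\section{Proof for Approximate MCMC Sampling}
\label{app:mcmc}

\begin{fact}[{\citealp[Theorem~1.1]{LV06}}]\label{fact:mcmc}
Consider a log-concave density on $\R^d$ that can be evaluated up to normalization, and whose covariance has all its eigenvalues between two positive universal constants. Started from a distribution with density at most $Q$ times the target, hit-and-run is within total variation $\epsilon$ of the target after $\mathrm{poly}(d,\log(Q/\epsilon))$ evaluations and operations.
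\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Up to normalization, $\mu$ is described by a base density (the prior or the last envelope), one linear function that collects the tilts, and at most $M$ affine functions $U$. Together with the summary, the anchors and the sums $G_j$, this is $O(d^2\log(2d))$ numbers. A round without an update requires only the computation of $\|G_j+g\|_V$.

Consider an update $\mu'\propto\mu e^{\lambda W-U_+}$, in coordinates where $\mu$ has mean zero and identity covariance. These differ from the known coordinates defined by $(c,V)$ by a distortion of at most $\sqrt2$. By Jensen's inequality and Lemma~\ref{lem:cut}, the normalizing constant lies in $[e^{-2},1]$. Hence $\E_\mu(\mu'/\mu)^2\le e^4e^{6\lambda}\le64$.

For a unit vector $u$, the Cauchy--Schwarz inequality and Fact~\ref{fact:lc} give $\E_{\mu'}\ip u\theta^2\le8(\E_\mu\ip u\theta^4)^{1/2}\le C$. They also show that $\ip u\theta$ lies in any given interval of length $l$ with $\mu'$-probability at most $8\sqrt l$, so its variance is at least $1/C$. This verifies the covariance condition of Fact~\ref{fact:mcmc}.

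The ellipsoid $\{\|\theta-c\|_{V^{-1}}\le1/40\}$ lies in the ball of radius $1/9$. On that ball $\mu\ge2^{-8d}$ and $\lambda W-U_+\ge-1$. The uniform distribution on the ellipsoid is therefore a valid start, with $\log Q=O(d\log(2d))$.

The coordinates have exponential tails under $\mu'$. So $\mathrm{poly}(d,\log(1/\delta))$ independent samples estimate all first and second moments to within $1/(Cd)$, with probability $1-\delta/2$, for any fixed $C$. We generate them by independent runs whose total variation errors sum to $\delta/2$, and keep only running sums. For $C$ large enough, the empirical mean and $3/2$ times the empirical covariance form a summary. A reset needs no further sampling, since the moments of the envelope are explicit.
\end{proof}

\section{Regret Proofs}
\label{app:regret}

\subsection{Regret of Inverse Gap Weighting}

\begin{proof}[Proof of Theorem~\ref{thm:igw}]
Lemma~3 of \citet{FR} states that, for any estimated and true means in $[0,1]$, an action drawn according to \eqref{eq:igw} satisfies
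\[
\E\Big[\Delta_t-\frac\gamma4\big(\bar r_{A_t}(\widehat\theta_t)-\bar r_{A_t}(\theta^*)\big)^2\Big]\le\frac{2K}\gamma .
\]
The squared difference is at most $2h_t^2$. For $\widehat\theta_t\in\Theta$ this follows from $\TV^2\le2h^2$, and otherwise $h_t^2=1$. Summing over $t$ gives $R(T)\le2KT/\gamma+\gamma\E H_T/2$. In both cases of the theorem, $\E H_T\le CD$ by Theorem~\ref{thm:risk}.
\end{proof}

\subsection{Regret of Thompson Sampling}

The first step below is the optimism argument for linear Thompson sampling \citep{AG,AL}. The second converts the width of the played action into Hellinger error at an anchor, and takes the place of the usual elliptical potential argument.

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Fix $t$ and write $(c,V)=(c_{t-1},V_{t-1})$. By Theorem~\ref{thm:cover} with $\delta=1/T$, there is $\bar\beta=CD$ such that the $\F_{t-1}$-measurable event
\[
\mathcal G_t=\big\{\|\theta^*-c\|_{V^{-1}}\le\beta_t\le\bar\beta\big\}
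\]
has probability at least $1-5/T$. We work on $\mathcal G_t$ and write $\P_t$ for probability conditional on $\F_{t-1}$ and $\A_t$. Every possible sample satisfies $\|\theta_t-\theta^*\|_{V^{-1}}\le\varrho$, where $\varrho=3\sqrt d\,\bar\beta$.

Let $a^*$ be an optimal action, and call a sample $\theta$ optimistic if $\ip{a^*}\theta\ge\ip{a^*}{\theta^*}$. For a unit vector $u$, the variable $\ip u{\eta_t}$ is symmetric, with second moment one and fourth moment at most three. By the Paley--Zygmund inequality it is at least $1/2$ with probability at least $3/32$. So $\theta_t$ is optimistic with at least this probability.

Let $(\theta',A')$ be a conditionally independent copy of $(\theta_t,A_t)$. If $\theta'$ is optimistic, then $\ip{a^*}{\theta^*}\le\ip{A'}{\theta'}$. Since also $\ip{A'-A_t}{\theta_t}\le0$,
\[
\Delta_t\le\ip{A'}{\theta'-\theta^*}+\ip{A'-A_t}{\theta^*-\theta_t}\le2\varrho\|A'\|_V+\varrho\|A_t\|_V .
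\]
It follows that, for $x\in(0,1]$,
\[
\tfrac3{32}\,\P_t(\Delta_t\ge x)\le2\,\P_t\big(\|A_t\|_V\ge x/(3\varrho)\big).
\]

The index $i$ chosen in Algorithm~\ref{alg:ts} satisfies $|\ip{A_t}{V^{1/2}e_i}|\ge\|A_t\|_V/\sqrt d$. For at least one of the two signs, we therefore have $|\ip{A_t}{\widehat\theta_t-\theta^*}|\ge\|A_t\|_V/(40\sqrt d)$. With Assumption~\ref{as:lin}, this gives
\begin{equation}\label{eq:tail}
\P_t(\Delta_t\ge x)\le43\,\P_t\Big(\omega(h_t^2)\ge\frac x{360\,d\bar\beta}\Big)\qquad\text{on }\mathcal G_t .
\end{equation}
Integrating over $x$, summing over $t$ and using the concavity of $\omega$, we obtain
\[
R(T)\le5+Cd\bar\beta\sum_{t\le T}\E\,\omega(h_t^2)\le5+Cd\bar\beta\,T\,\omega(\E H_T/T).
\]
Theorem~\ref{thm:risk}(b) with $J=2d$ gives $\E H_T\le CdD\log(2d)$. Since $\omega(sx)\le s\,\omega(x)$ for $s\ge1$, the first claim follows. For the second, take $x=\Delta$ in \eqref{eq:tail}, apply $\P(\omega(h_t^2)\ge y)\le\E h_t^2/\omega^{-1}(y)$, and sum over $t$.
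\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Here $\Theta=\R^d$, and $h_a^2(\theta,\theta^*)=1-e^{-b(u)}$ with $u=\ip a{\theta-\theta^*}$. The function $b$ is even, and it is convex by Pr\'ekopa's theorem. Hence $b^{-1}$ is concave and nondecreasing. If $h^2\le1/2$, then $b(u)\le2h^2$, so $|u|\le2b^{-1}(h^2)$. If $h^2>1/2$, then $1\le2h^2$. Assumption~\ref{as:lin} therefore holds with $\omega(x)=2b^{-1}(x)+2x$.

Since $\varphi$ is unimodal, $h^2\le\TV\le|u|\sup\varphi\le|u|/\sigma$, by Fact~\ref{fact:lc}. Theorem~\ref{thm:risk}(c) with $\Lambda=1/\sigma$, $S=2$ and $B=1$ gives $D\le Cd\log(dT(1+1/\sigma))$. The upper bound follows from Theorem~\ref{thm:ts} and $\omega(s/T)\le s\,\omega(1/T)$ for $s\ge1$.

For the lower bound, let $\A_t=\{e_1,-e_1\}$ and $\theta^*=\pm ue_1$, where $u=\frac12\min\{1,b^{-1}(1/T)\}$. Under either action, the two distributions of an observation have affinity $e^{-b(2u)}\ge e^{-1/T}$. The two laws of the whole history thus have affinity at least $e^{-1}$, which implies $1-\TV\ge e^{-2}/2$. In each round, the probabilities of playing the wrong action under the two parameters therefore sum to at least $e^{-2}/2$. Each mistake costs $2u$, so one of the two regrets is at least $uT/(2e^2)\ge\frac T{30}\min\{1,b^{-1}(1/T)\}$.
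\end{proof}

\end{document}
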